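\documentclass{amsart}

\usepackage[shortlabels]{enumitem}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bl}{bl}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cutdom}{P^\uparrow_{\mathrm{cut}}}

\title{Cut Constraints Have Randomized Extended Formulations of Near-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the cut constraints $x(\delta(S)) \geq 1$ of a connected graph with $n$ nodes and $m$ edges can be replaced by a random linear system of size $O(m \log^3 n)$. For every linear objective and linear side constraints chosen independently of the system, the optimal value is preserved exactly with probability at least $1-1/n$. This applies to the Held--Karp bound, whose classical compact formulation has size $\Theta(nm)$. A second random system, of size $O(m \log^4 n)$, always implies all cut constraints and contains any given feasible point with the same probability. Analogous results hold for the cut dominant. Both systems are flow formulations with polylogarithmically many commodities. Using the Borsuk--Ulam theorem, we prove that a deterministic flow formulation of the cut constraints of $K_n$ needs $n-1$ commodities. We do not improve the deterministic extension complexity.
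\end{abstract}

\maketitle

\section{Introduction}

An \emph{extended formulation} of a polyhedron $P$ is a linear system, possibly with additional variables, whose solution set projects onto $P$. Its \emph{size} is its number of inequalities, and the least possible size is the \emph{extension complexity} of $P$.

Throughout, $G = (V,E)$ is a connected simple graph with $n \geq 2$ nodes and $m$ edges. We fix a \emph{root} $r \in V$ and let $L := \lceil \log_2 n \rceil$. We study the \emph{connectivity polyhedron}
$$
K(G) := \{x \in \R^E_+ \mid x(\delta(S)) \geq 1 \text{ for all nonempty } S \subseteq V - r\}
$$
and its blocker, the \emph{cut dominant}
$$
\cutdom(G) := \conv\{\chi^{\delta(S)} \mid \emptyset \neq S \subseteq V - r\} + \R^E_+\,.
$$
Optimizing over $\cutdom(G)$ is the minimum cut problem. The polyhedron $K(G)$ underlies the standard relaxations of network design problems. In particular, the face of $2K(G)$ on which all degrees equal $2$ is the subtour relaxation of the traveling salesman problem~\cite{DFJ}, whose optimal value is the \emph{Held--Karp bound}~\cite{HK}.

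The classical compact formulation of $K(G)$ asks for a unit flow from each node to the root, as in the work of Wong~\cite{Wong} and Claus~\cite{Claus}. It has $n-1$ commodities and size $\Theta(nm)$. The formulations of the cut dominant in~\cite{Tamir,CRW,Carr,Weltge} are not subcubic on complete graphs either. The traveling salesman problem does have formulations of size $O(m)$, such as those of Miller, Tucker and Zemlin~\cite{MTZ} and of Gavish and Graves~\cite{GG}, but their relaxations are weaker than the subtour relaxation, see~\cite{PS}.

The same extra factor appears for matroids. Aprile and Fiorini~\cite{AF} proved that independence polytopes of regular matroids have polynomial extension complexity. They also gave a quadratic formulation for the circuit dominant of a regular matroid, with one flow per element. The cut dominant is the cographic case. Aprile~\cite{Aprile} recently lowered the bound for independence polytopes to the rank times the number of elements, up to a constant. For these polytopes the factor is essentially unavoidable: Pelleriti and Pokutta~\cite{PP} proved a lower bound of $\Omega(n^3/\log^7 n)$ for the spanning tree polytope of $K_n$.

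In this paper, we show that for cuts the factor $n$ becomes polylogarithmic if the formulation may be drawn at random. The distribution depends only on the graph and the error probability, and the optimum is preserved exactly. Let $P$ be a polyhedron and $0 < \eps < 1$. All our random polyhedra have finitely many outcomes.
\begin{itemize}
\item An \emph{$\eps$-relaxation} of $P$ is a random polyhedron $P^+$ that always contains $P$, such that each inequality valid for $P$ is valid for $P^+$ with probability at least $1-\eps$.
\item An \emph{$\eps$-restriction} of $P$ is a random polyhedron $P^-$ that is always contained in $P$, such that each point of $P$ belongs to $P^-$ with probability at least $1-\eps$.
\end{itemize}
Such a random polyhedron has \emph{size} at most $N$ if every outcome has an extended formulation of size at most $N$. Ours are given by \emph{flow formulations}, which are defined formally in Section~\ref{sec:flows}.

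\begin{theorem}[main theorem]\label{thm:main}
For every $0 < \eps < 1$, the polyhedron $K(G)$ has
\begin{enumerate}[label=(\roman*)]
\item an $\eps$-relaxation $K^+$ given by a flow formulation with $k = O(\log^2 n \cdot \log(n/\eps))$ commodities,
\item an $\eps$-restriction $K^-$ given by a flow formulation with $k = O(\log^3 n \cdot \log(n/\eps))$ commodities.
\end{enumerate}
In both cases the formulation is a linear system with $O(km)$ variables, constraints and nonzero coefficients.
\end{theorem}

Thus, $K(G)$ can be replaced by a near-linear system in any given linear program.

\begin{corollary}\label{cor:LP}
Consider a linear program $\min\{c^\intercal x + d^\intercal w \mid x \in K(G),\ (x,w) \in R\}$ with a finite optimum, where $c$, $d$ and the polyhedron $R$ do not depend on the random choices. Replacing $K(G)$ by $K^+$ preserves the optimal value with probability at least $1-\eps$. The same holds for $K^-$.
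\end{corollary}

For instance, the Held--Karp bound of any given instance on $n$ cities is, with probability at least $1-1/n$, the value of a single linear program of size $O(n^2 \log^3 n)$ whose constraints are drawn without looking at the distances. By duality, the size bounds of Theorem~\ref{thm:main} carry over to the cut dominant (Corollary~\ref{cor:cutdom}). The random choice can also be traded for a few binary variables, which gives an exact mixed-integer extended formulation of the kind studied in~\cite{CWZ}.

\begin{theorem}\label{thm:binary}
There is a linear system with $O(m \log^4 n)$ inequalities, in which $\lceil \log_2 m \rceil$ variables are additionally required to be binary, whose solution set projects exactly onto $K(G)$.
\end{theorem}

Our last result says that flow formulations cannot do without the randomness. It allows arbitrary convex constraints on the supplies, and arbitrary convex, positively homogeneous rules for sharing the capacity of an edge.

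\begin{theorem}\label{thm:lower}
Let $1 \leq k \leq n-2$.
\begin{enumerate}[label=(\roman*)]
\item If $Q \supseteq K(K_n)$ has a flow formulation with $k$ commodities, then $\inf_{x \in Q} x(\delta(S)) \leq 1/2$ for some nonempty $S \subsetneq V$. In particular, the least number of commodities in a flow formulation of $K(K_n)$ is exactly $n-1$.
\item An $\eps$-relaxation of $K(K_n)$ by flow formulations with $k$ commodities has $\eps > 2^{-(k+1)}$. An $\eps$-restriction by such formulations has $\eps \geq 2/(k+1)!$.
\end{enumerate}
\end{theorem}

Hence for $2^{-n} \leq \eps \leq 1/n$, the number of commodities in Theorem~\ref{thm:main}(i) is optimal on $K_n$ up to a factor $O(\log^2 n)$.

The proof of Theorem~\ref{thm:main} has three steps. We say that a set $H$ \emph{isolates} a set $S$ if $|H \cap S| = 1$. The first step enforces the constraints of all sets isolated by $H$ with $L$ commodities, where the classical formulation would use $|H|$.

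\begin{lemma}\label{lem:isolate}
For every $H \subseteq V - r$ there is a polyhedron $I(H) \supseteq K(G)$, given by a flow formulation with $L$ commodities, such that $x(\delta(S)) \geq 1$ for all $x \in I(H)$ and all $S \subseteq V - r$ isolated by $H$.
\end{lemma}

A few random sets $H$ are likely to isolate any given $S$, and this gives the relaxation. The restriction is harder, since it must imply \emph{all} cut constraints. Our second step shows that this becomes cheap after raising some right-hand sides. A \emph{level function} is a map $h : V - r \to \{0,\ldots,L\}$. For nonempty $S \subseteq V - r$, let $\tp_h(S)$ be the set of nodes of $S$ whose level is largest in $S$. For an integer $s \geq 1$, let
$$
K(G,h,s) := \{x \in K(G) \mid x(\delta(S)) \geq |\tp_h(S)|/s \text{ for all nonempty } S \subseteq V - r\}\,.
$$

\begin{lemma}\label{lem:levels}
For all $h$ and $s$, the polyhedron $K(G,h,s)$ has a flow formulation with $O(s \log^3 n)$ commodities.
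\end{lemma}

The third step shows that a given point is unlikely to violate the stronger constraints. A \emph{random level function} has independent values with $\Pr[h(v) \geq j] = 2^{-j}$ for $j = 0,\ldots,L$.

\begin{lemma}\label{lem:random}
Let $h$ be a random level function and $s := \lceil \log_2(4n^5/\eps) \rceil$. Each $x \in K(G)$ belongs to $K(G,h,s)$ with probability at least $1-\eps$.
\end{lemma}

The closest earlier idea is the isolating cut lemma of Li and Panigrahi~\cite{LP}, found independently by Abboud, Krauthgamer and Trabelsi~\cite{AKT}. Combined with random sampling of terminals, it reduces minimum cut to polylogarithmically many maximum flow computations. We borrow the sampling and the binary labeling of the terminals from this work. However, that reduction is adaptive: its last flows are computed in graphs determined by the earlier minimum cuts. It therefore does not give linear constraints on unknown capacities $x$. To obtain these, we let the commodities share the capacities, and we use a theorem of Lov\'asz and Cherkassky.

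The paper is organized as follows. Section~\ref{sec:flows} defines flow formulations and proves Lemma~\ref{lem:isolate}. Section~\ref{sec:main} derives Theorem~\ref{thm:main} from Lemmas~\ref{lem:levels} and~\ref{lem:random}, which are proved in Section~\ref{sec:levels}. Section~\ref{sec:applications} contains the applications, including Corollary~\ref{cor:LP} and Theorem~\ref{thm:binary}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:discussion} discusses limitations and open problems.

\section{Flow formulations}\label{sec:flows}

The goal of this section is to prove Lemma~\ref{lem:isolate}. We first fix the model.

\subsection{Definitions}

A \emph{flow with $k$ commodities} assigns vectors $f(u,v) = -f(v,u) \in \R^k$ to the two orientations of each edge $uv$. Its \emph{supply} at a node $u$ is $\partial f(u) := \sum_{v : uv \in E} f(u,v)$. For $S \subseteq V$, we have
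\begin{equation}\label{eq:net}
\partial f(S) := \sum_{u \in S} \partial f(u) = \sum_{uv \in E,\ u \in S,\ v \notin S} f(u,v)\,.
\end{equation}
A \emph{flow formulation with $k$ commodities} of a set $Q \subseteq \R^E_+$ is a description
$$
Q = \{x \in \R^E \mid \exists \text{ flow } f :\ \partial f \in D,\ \gamma_{uv}(f(u,v)) \leq x_{uv} \text{ for all } uv \in E\}\,.
$$
Here $D \subseteq (\R^k)^V$ is convex. Each $\gamma_{uv} : \R^k \to \R_+$ is finite, convex and positively homogeneous, and $\gamma_{vu}(g) = \gamma_{uv}(-g)$. The classical formulation of $K(G)$ has $k = n-1$, every $\gamma_{uv}$ equal to the $\ell_\infty$-norm, and $D$ a single point. It is exact by the max-flow min-cut theorem.

We build our formulations from \emph{blocks}. A block is a flow formulation in which every $\gamma_{uv}$ is the $\ell_1$-norm, and $D$ imposes at each node $v$ either $\partial f(v) = \mathbf{0}$, or one linear inequality on $\partial f(v)$, or nothing. By adding a variable that bounds the absolute value of each flow variable, a block with $k$ commodities becomes a linear system with $O(km)$ variables, constraints and nonzero coefficients.

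An intersection of blocks is again a flow formulation, and the numbers of commodities add up. Indeed, we concatenate the flows, take the product of the sets $D$, and let $\gamma_{uv}$ be the largest of the $\ell_1$-norms. The formulations in Lemmas~\ref{lem:isolate} and~\ref{lem:levels} will be intersections of blocks, so it suffices to count commodities.

\subsection{Isolated sets}

Let $W \subseteq V$. A \emph{$W$-path} is a path whose ends are distinct nodes of $W$ and whose internal nodes are not in $W$. We use the following result, see also~\cite[Chapter 73]{Schrijver}.

\begin{theorem}[Lov\'asz~\cite{Lovasz76}, Cherkassky~\cite{Cherkassky}]\label{thm:LC}
Let $W$ be a set of at least two nodes in a multigraph in which all nodes outside $W$ have even degree. For $t \in W$, let $\lambda_t$ be the least size of a cut separating $t$ from $W - t$. Then there are $\frac12 \sum_{t \in W} \lambda_t$ edge-disjoint $W$-paths.
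\end{theorem}

At most $\lambda_t$ of these paths end at $t$. By counting ends, exactly $\lambda_t$ of them end at $t$, for every $t \in W$.

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Give the nodes distinct labels $\ell(v) \in \{-1,1\}^L$. Let $I(H)$ be the set of all $x$ for which there is a flow $f$ with $L$ commodities such that
\begin{align}
\|f(u,v)\|_1 &\leq x_{uv} && \text{for all } uv \in E, \label{eq:cap}\\
\partial f(v) &= \mathbf{0} && \text{for all } v \in V \setminus (H + r), \label{eq:cons}\\
\langle \ell(t), \partial f(t) \rangle &\geq 1 && \text{for all } t \in H. \label{eq:supply}
\end{align}
This is a block. If $S \subseteq V - r$ and $S \cap H = \{t\}$, then $\partial f(S) = \partial f(t)$ by \eqref{eq:cons}. Using \eqref{eq:net}, \eqref{eq:cap} and \eqref{eq:supply}, we get
$$
1 \leq \langle \ell(t), \partial f(S) \rangle \leq \sum_{uv \in \delta(S)} \|f(u,v)\|_1 \leq x(\delta(S))\,.
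$$

It remains to prove $K(G) \subseteq I(H)$. This is clear if $H = \emptyset$, so let $W := H + r$ have at least two nodes. Since $I(H)$ is closed, it suffices to consider a rational point $x \in K(G)$. Choose $N > 0$ such that all numbers $Nx_e$ are even integers, and replace each edge $e$ by $Nx_e$ parallel edges. All degrees of the resulting multigraph are even, and all its cuts have at least $N$ edges. By Theorem~\ref{thm:LC}, there are edge-disjoint $W$-paths such that each node of $W$ is an end of at least $N$ of them.

The two ends of each path have different labels. Hence we can name them $t$ and $t'$, and choose a coordinate $i$, in such a way that $\ell_i(t) = 1$ and $\ell_i(t') = -1$. Send $1/N$ units of commodity $i$ along the path from $t$ to $t'$. Let $f$ be the sum of these flows over all paths.

At most $Nx_e$ paths use the edge $e$, so \eqref{eq:cap} holds. All paths have their ends in $W$, so \eqref{eq:cons} holds. Finally, a path contributes $+1/N$ to $\langle \ell(v), \partial f(v) \rangle$ at \emph{both} of its ends $v$, and $0$ at all other nodes. This gives~\eqref{eq:supply}.
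\end{proof}

\section{Proof of main theorem}\label{sec:main}

In this section we assume Lemmas~\ref{lem:levels} and~\ref{lem:random}. A \emph{$p$-random set} contains each node of $V - r$ independently with probability $p$. We need the following standard estimate.

\begin{lemma}\label{lem:sample}
Let $S \subseteq V - r$ be nonempty and $a := \lceil \log_2 |S| \rceil$. A $2^{-a}$-random set isolates $S$ with probability at least $1/6$.
\end{lemma}

\begin{proof}
This is clear if $a = 0$. Otherwise let $p := 2^{-a}$, so that $1/2 < p|S| \leq 1$. The probability is
$p|S|(1-p)^{|S|-1} \geq \frac12 (1-p)^{1/p-1} \geq \frac{1}{2\mathrm{e}} > \frac16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $N := \lceil 6 \ln(m/\eps) \rceil$. For each $a = 0,\ldots,L$, draw $N$ independent $2^{-a}$-random sets. Let $K^+$ be the intersection of the polyhedra $I(H)$ over all sets $H$ drawn. By Lemma~\ref{lem:isolate}, $K^+$ always contains $K(G)$. Its formulation has $(L+1)NL = O(\log^2 n \cdot \log(n/\eps))$ commodities. By Lemmas~\ref{lem:isolate} and~\ref{lem:sample}, a given cut constraint fails to be valid for $K^+$ with probability at most $(5/6)^N \leq \eps/m$.

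Now let $c^\intercal x \geq \beta$ be valid for $K(G)$. The dual of $\min\{c^\intercal x \mid x \in K(G)\}$ has a basic optimal solution, in which at most $m$ cuts have a nonzero multiplier. So $c^\intercal x \geq \beta$ follows from $x \geq \mathbf{0}$ and a fixed set of at most $m$ cut constraints. Nonnegativity always holds on $K^+$. By the union bound, $c^\intercal x \geq \beta$ is valid for $K^+$ with probability at least $1-\eps$.\medskip

\noindent (ii) Let $K^- := K(G,h,s)$, with $h$ and $s$ as in Lemma~\ref{lem:random}. By definition $K^- \subseteq K(G)$, so $K^-$ is an $\eps$-restriction by Lemma~\ref{lem:random}. By Lemma~\ref{lem:levels}, it has a formulation with $O(\log^3 n \cdot \log(n/\eps))$ commodities.\medskip

Both formulations are intersections of blocks, which gives the last assertion of the theorem.
\end{proof}

\section{Level functions}\label{sec:levels}

\subsection{A formulation for fixed levels}

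We treat a set $S$ in one of two ways. If $\tp_h(S)$ is small, then we isolate it inside its level. If it is large, then we let each of its nodes send a small amount of flow to the higher levels or to the root, all of which lie outside $S$.

A family $\mathcal{F}$ of subsets of $V - r$ is \emph{$s$-selective} if every nonempty subset of $V - r$ with at most $s$ nodes is isolated by a member of $\mathcal{F}$. The next lemma goes back to Koml\'os and Greenberg~\cite{KG}. We include its short proof.

\begin{lemma}\label{lem:selective}
There is an $s$-selective family with $O(s \log n)$ members.
\end{lemma}

\begin{proof}
For $a = 0,\ldots,\lceil \log_2 s \rceil$, draw $\lceil 18 \cdot 2^a \ln n \rceil$ independent $2^{-a}$-random sets. This gives $O(s \log n)$ sets in total. There are at most $n^{2^a}$ nonempty sets $S$ with $\lceil \log_2 |S| \rceil = a$. By Lemma~\ref{lem:sample}, each of them fails to be isolated with probability at most $n^{-3 \cdot 2^a}$. The total failure probability is at most $\sum_{a \geq 0} n^{-2 \cdot 2^a} < 1$.
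\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Let $\mathcal{F}$ be given by Lemma~\ref{lem:selective}, and let $V_j := h^{-1}(j)$ for $j = 0,\ldots,L$. Let $J_j$ be the set of all $x$ for which there is a flow $g$ with one commodity such that $|g(u,v)| \leq x_{uv}$ for all $uv \in E$ and
\begin{equation}\label{eq:drain}
\partial g(v) \geq 1/s \ \text{ if } h(v) = j, \qquad \partial g(v) \geq 0 \ \text{ if } h(v) < j\,.
\end{equation}
There is no constraint at the root or at the nodes of level larger than $j$. Merge all these nodes into one sink. By the max-flow min-cut theorem, a vector $x \geq \mathbf{0}$ belongs to $J_j$ if and only if
$$
x(\delta(S)) \geq |S \cap V_j|/s \quad \text{for all } S \subseteq V_0 \cup \cdots \cup V_j\,.
$$
If such a set $S$ meets $V_j$, then $S \cap V_j = \tp_h(S)$. Therefore,
\begin{equation}\label{eq:J}
\bigcap_{j=0}^L J_j = \{x \in \R^E_+ \mid x(\delta(S)) \geq |\tp_h(S)|/s \text{ for all nonempty } S \subseteq V - r\}\,.
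\end{equation}

We claim that
\begin{equation}\label{eq:Khs}
K(G,h,s) = \bigcap_{j=0}^L \Big( J_j \cap \bigcap_{F \in \mathcal{F}} I(F \cap V_j) \Big)\,.
\end{equation}
The inclusion ``$\subseteq$'' follows from \eqref{eq:J} and Lemma~\ref{lem:isolate}. For the converse, let $x$ belong to the right-hand side, and let $S \subseteq V - r$ be nonempty. By \eqref{eq:J}, we only have to show $x(\delta(S)) \geq 1$. If $|\tp_h(S)| \geq s$, this also follows from \eqref{eq:J}. Otherwise, some $F \in \mathcal{F}$ isolates $\tp_h(S)$. Let $j$ be the largest level in $S$. Then $S \cap (F \cap V_j) = F \cap \tp_h(S)$ is a single node, so $x(\delta(S)) \geq 1$ by Lemma~\ref{lem:isolate}.

The right-hand side of \eqref{eq:Khs} is an intersection of blocks with $(L+1)(1 + L|\mathcal{F}|) = O(s \log^3 n)$ commodities in total.
\end{proof}

The family $\mathcal{F}$ depends only on $n$ and $s$. At the price of another factor $s$ in the size, one can use instead the families of Porat and Rothschild~\cite{PR}, which have $O(s^2 \log n)$ members and can be constructed deterministically in polynomial time.

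\subsection{Random levels}

We now show that, with high probability, only cuts of large weight have many nodes on their top level. The proof is a union bound over cuts grouped by weight, as in Karger's sampling arguments. It relies on the following count.

\begin{theorem}[Karger and Stein~\cite{KS}]\label{thm:count}
Consider a graph on $n$ nodes with nonnegative edge weights and minimum cut weight $\lambda > 0$. For every integer $i \geq 1$, at most $n^{2i}$ cuts have weight at most $i\lambda$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
First, we claim that for every nonempty $S \subseteq V - r$ and every integer $q \geq 1$,
\begin{equation}\label{eq:tail}
\Pr\big[\,|\tp_h(S)| \geq q\,\big] \leq (L+2)\,2^{-q} \leq 2n \cdot 2^{-q}\,.
\end{equation}
We split the event according to the largest level $j$ in $S$. If $j < L$, condition on the set of nodes of $S$ with level at least $j$. This set must have at least $q$ nodes, and none of them may have level at least $j+1$. This has probability at most $2^{-q}$. If $j = L$, then at least $q$ nodes have level $L$. This has probability at most $\binom{n}{q} 2^{-Lq} \leq 1/q! \leq 2 \cdot 2^{-q}$. Summing over $j$ proves \eqref{eq:tail}.

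Now fix $x \in K(G)$. For each integer $i \geq 1$, consider the nonempty sets $S \subseteq V - r$ with $i \leq x(\delta(S)) < i+1$. Since the minimum cut weight is at least $1$, every $S$ is considered for some $i$, and by Theorem~\ref{thm:count} at most $n^{2i+2}$ sets are considered for a given $i$. If such a set violates $x(\delta(S)) \geq |\tp_h(S)|/s$, then $|\tp_h(S)| \geq si$. By \eqref{eq:tail} and the choice of $s$,
$$
\Pr[x \notin K(G,h,s)] \leq \sum_{i \geq 1} 2n^{2i+3}\, 2^{-si} \leq \sum_{i \geq 1} \big(2n^5\, 2^{-s}\big)^i \leq \sum_{i \geq 1} (\eps/2)^i \leq \eps\,. \qedhere
$$
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Linear programs and the traveling salesman problem}

\begin{proof}[Proof of Corollary~\ref{cor:LP}]
Fix an optimal solution $(x^*,w^*)$. With probability at least $1-\eps$ we have $x^* \in K^-$, and then the value is preserved because $K^- \subseteq K(G)$.

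For $K^+$, fix an optimal dual solution, and use its multipliers to combine the inequalities defining $K(G)$ into one inequality. Replacing $K(G)$ by this single inequality preserves the optimal value. The inequality is valid for $K(G)$, so it is valid for $K^+$ with probability at least $1-\eps$. In that case the value is preserved because $K(G) \subseteq K^+$.
\end{proof}

The true value always lies between the values over $K^+$ and $K^-$. Hence, when these two agree, they certify that the solution found over $K^-$ is optimal.

We also obtain an integer program for the traveling salesman problem whose correctness does not depend on chance. Let $n \geq 3$ and $\eps := 1/n$. Let $Q_0$ be the block with one commodity in which each node of $V - r$ has supply at least $1/(n-1)$. This is a version of the formulation of Gavish and Graves~\cite{GG}. Averaging $n-1$ unit flows to the root shows that $K(G) \subseteq Q_0$, and every point of $Q_0$ has connected spanning support. Hence, for \emph{every} outcome of $K^+$, the integer points of
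$$
\{x \in 2K^+ \cap 2Q_0 \mid x(\delta(v)) = 2 \text{ for all } v \in V\}
$$
are exactly the Hamiltonian cycles of $G$. This formulation has size $O(m \log^3 n)$. If the subtour relaxation is feasible, then for every given cost vector the linear programming bound of this formulation equals the Held--Karp bound with probability at least $1-1/n$.

\subsection{The cut dominant}

\begin{corollary}\label{cor:cutdom}
The polyhedron $\cutdom(G)$ has an $\eps$-restriction of size $O(m \log^2 n \cdot \log(n/\eps))$ and an $\eps$-relaxation of size $O(m \log^3 n \cdot \log(n/\eps))$.
\end{corollary}

\begin{proof}
For $Q \subseteq \R^E_+$, let $\bl(Q) := \{y \in \R^E_+ \mid y^\intercal x \geq 1 \text{ for all } x \in Q\}$. We have $\bl(\cutdom(G)) = K(G)$, and hence $\bl(K(G)) = \cutdom(G)$ by blocking duality~\cite{Schrijver}. If $Q$ is nonempty and has an extended formulation of size $N$, then linear programming duality gives one of size at most $N+m+1$ for $\bl(Q)$, see Martin~\cite{Martin}. Both $K^+$ and $K^-$ are nonempty, since they contain all sufficiently large vectors. So their blockers have the claimed sizes, and
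$$
\bl(K^+) \subseteq \cutdom(G) \subseteq \bl(K^-)\,.
$$

If $y \in \cutdom(G)$, then $y^\intercal x \geq 1$ is valid for $K(G)$. Hence $y \in \bl(K^+)$ with probability at least $1-\eps$.

Next, let $c^\intercal y \geq \beta$ be valid for $\cutdom(G)$. Then $c \geq \mathbf{0}$. If $\beta \leq 0$, the inequality always holds on $\bl(K^-)$. Otherwise $c/\beta \in K(G)$. With probability at least $1-\eps$ we have $c/\beta \in K^-$, and then the inequality is valid for $\bl(K^-)$.
\end{proof}

\subsection{Replacing randomness by binary variables}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $\eps := 1/(2m+2)$, and let $s = O(\log n)$ be as in Lemma~\ref{lem:random}. The set $X := K(G) \cap \{0,1/m,2/m,\ldots,2\}^E$ has at most $(2m+1)^m$ points, so $|X|\,\eps^m < 1$. Draw $m$ independent random level functions. By Lemma~\ref{lem:random} and the union bound, there is an outcome $h_1,\ldots,h_m$ with $X \subseteq \bigcup_i K(G,h_i,s)$. We fix it.

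For $x \in K(G)$, let $\bar{x}_e := \min\{x_e,1\}$ and $y_e := \lfloor 2m\bar{x}_e \rfloor/m$. Then $\bar{x} \in K(G)$, and $y(\delta(S)) \geq 2\bar{x}(\delta(S)) - 1 \geq 1$ for every cut. Thus $y \in X$. Since $\bar{x} \geq y/2$, we conclude that
\begin{equation}\label{eq:cover}
\bar{x} \in K(G,h_i,2s) \quad \text{for some } i \in \{1,\ldots,m\}\,.
\end{equation}

We now let the system choose $i$. Take distinct vectors $b_1,\ldots,b_m \in \{0,1\}^{\lceil \log_2 m \rceil}$. Introduce variables $\mu \in \R^m_+$ with $\sum_i \mu_i = 1$, and binary variables $b = \sum_i \mu_i b_i$. Since the $b_i$ are distinct vertices of the cube, this forces $\mu$ to be a unit vector. The linear expression $\eta_{v,j} := \sum_{i : h_i(v) = j} \mu_i$ then indicates whether $v$ has level $j$ in the chosen function.

Let $\mathcal{F}$ be a $2s$-selective family from Lemma~\ref{lem:selective}. As in \eqref{eq:Khs}, introduce a flow $f_{j,F}$ with $L$ commodities for all $j$ and $F \in \mathcal{F}$, and a flow $g_j$ with one commodity for all $j$. Each of these flows is subject to \eqref{eq:cap}. For all $v \in V - r$, we impose
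\begin{align*}
&\partial f_{j,F}(v) = \mathbf{0} && \text{if } v \notin F,\\
&\|\partial f_{j,F}(v)\|_\infty \leq n\,\eta_{v,j} \quad\text{and}\quad \langle \ell(v), \partial f_{j,F}(v) \rangle \geq \eta_{v,j} && \text{if } v \in F,\\
&\partial g_j(v) \geq \frac{\eta_{v,j}}{2s} - n \sum_{j' > j} \eta_{v,j'}\,.
\end{align*}
The system has $O(m \log^4 n)$ inequalities.

If $\mu$ is the $i$th unit vector, these constraints imply those of the formulation \eqref{eq:Khs} of $K(G,h_i,2s)$. So every solution has $x \in K(G)$. Conversely, let $x \in K(G)$, choose $i$ as in \eqref{eq:cover}, and take flows witnessing $\bar{x} \in K(G,h_i,2s)$. Since $\bar{x} \leq \mathbf{1}$, all their supplies are at most $n$ in absolute value. Since $\bar{x} \leq x$, these flows and the $i$th unit vector extend $x$ to a solution.
\end{proof}

\section{Lower bounds on the number of commodities}\label{sec:lower}

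In this section $G = K_n$, and we prove Theorem~\ref{thm:lower}. We first show that a flow formulation can only imply a cut constraint through one fixed linear combination of its commodities.

\begin{lemma}\label{lem:sigma}
Let $Q \neq \emptyset$ have a flow formulation with $k$ commodities, given by $D$ and the functions $\gamma_{uv}$. Let $\emptyset \neq S \subsetneq V$ and $\alpha > 0$, and assume that $x(\delta(S)) \geq \alpha$ for all $x \in Q$. Then there is $\sigma(S) \in \R^k$ such that
\begin{enumerate}[label=(\roman*)]
\item $\langle \sigma(S), \partial f(S) \rangle \geq \alpha$ for every flow $f$ with $\partial f \in D$,
\item $\langle \sigma(S), g \rangle \leq \gamma_{uv}(g)$ for all $u \in S$, $v \notin S$ and $g \in \R^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
With sums over all $u \in S$ and $v \notin S$, let
$$
A := \{\partial f(S) \mid f \text{ a flow},\ \partial f \in D\}\,, \qquad
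B := \Big\{\sum g_{uv} \;\Big|\; g_{uv} \in \R^k,\ \sum \gamma_{uv}(g_{uv}) < \alpha\Big\}\,.
$$
The set $A$ is nonempty and convex. The set $B$ contains $\mathbf{0}$. It is open and convex, being the image of an open convex set under a surjective linear map.

We claim that $A \cap B = \emptyset$. Suppose that $\partial f(S) = \sum g_{uv}$, with $f$ and the $g_{uv}$ as above. Put $f'(u,v) := g_{uv}$ on the edges of $\delta(S)$. On each of $S$ and $V \setminus S$, the supplies still needed to reach $\partial f$ sum to zero. Both sets induce connected subgraphs, so $f'$ extends to a flow with $\partial f' = \partial f$. The vector $x$ with $x_{uv} := \gamma_{uv}(f'(u,v))$ then belongs to $Q$ and has $x(\delta(S)) < \alpha$, a contradiction.

By the separation theorem, there are $\sigma \in \R^k$ and $\beta \in \R$ with $\langle \sigma,b \rangle < \beta \leq \langle \sigma,a \rangle$ for all $a \in A$ and $b \in B$. Since $\mathbf{0} \in B$, we have $\beta > 0$, and we rescale so that $\beta = \alpha$. This gives (i). For every $\theta > 0$, the vector $\alpha g/(\gamma_{uv}(g) + \theta)$ belongs to $B$. Hence $\langle \sigma,g \rangle < \gamma_{uv}(g) + \theta$, which gives (ii).
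\end{proof}

Let $1 \leq k \leq n-2$, and partition $V$ into nonempty \emph{parts} $U_1,\ldots,U_{k+2}$. We call a set $S$ \emph{coarse} if it is a union of parts and $\emptyset \neq S \neq V$. There are $(k+1)!/2$ cyclic orders of the parts, up to reflection. For each of them, fix one Hamiltonian cycle that traverses the parts one after the other in this order. Let $\mathcal{C}$ be the set of these cycles.

We will use the Borsuk--Ulam theorem: every continuous odd map from the $k$-dimensional sphere to $\R^k$ has a zero. See~\cite{Matousek} for the theorem and its many uses in combinatorics. Our map is built from the Lov\'asz extension~\cite{Lovasz83} of the set function $\sigma$.

\begin{proposition}\label{prop:BU}
Let $Q$ have a flow formulation with $k$ commodities, and assume that $\frac12 \chi^C \in Q$ for all $C \in \mathcal{C}$. Then $\inf_{x \in Q} x(\delta(S)) \leq 1/2$ for some coarse set $S$.
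\end{proposition}

\begin{proof}
Otherwise, there is $\alpha > 1/2$ such that $x(\delta(S)) \geq \alpha$ for all $x \in Q$ and all coarse $S$. Take the vectors $\sigma(S)$ of Lemma~\ref{lem:sigma}, and let $\sigma(\emptyset) := \mathbf{0}$. Consider the $k$-dimensional sphere
$$
\Sigma := \Big\{y \in \R^{k+2} \;\Big|\; \sum_i y_i = 0,\ \|y\|_2 = 1\Big\}\,.
$$
For $y \in \Sigma$ and $t \geq 0$, let $S_t(y)$ be the union of the parts $U_i$ with $y_i > t$. Since $y$ has a negative coordinate, $S_t(y)$ is empty or coarse. Define $\Phi : \Sigma \to \R^k$ by
$$
\Phi(y) := \int_0^\infty \big( \sigma(S_t(y)) - \sigma(S_t(-y)) \big)\, dt\,.
$$
This map is odd. It is also continuous, because $\sigma$ takes finitely many values and the set of all $t$ with $S_t(y) \neq S_t(y')$ has measure at most $\|y - y'\|_1$. Hence $\Phi(y) = \mathbf{0}$ for some $y \in \Sigma$.

Sort the parts by nondecreasing $y_i$, and let $C \in \mathcal{C}$ correspond to the resulting cyclic order. Then $C$ has an edge $uv$ with $u$ in the last part and $v$ in the first. Let $f$ be a flow witnessing $x := \frac12 \chi^C \in Q$.

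Let $0 \leq t < \max_i y_i$ and $S := S_t(y)$. The set $S$ is a nonempty proper final segment of the sorted parts. So $u \in S$ and $v \notin S$, and $\delta(S)$ contains exactly one edge of $C$ besides $uv$. By Lemma~\ref{lem:sigma} and~\eqref{eq:net},
$$
\alpha \leq \langle \sigma(S), \partial f(S) \rangle \leq \langle \sigma(S), f(u,v) \rangle + x(\delta(S) - uv) = \langle \sigma(S), f(u,v) \rangle + \tfrac12\,.
$$
Similarly, for $0 \leq t < -\min_i y_i$, the set $S_t(-y)$ is a nonempty proper initial segment, which contains $v$ but not $u$. The same computation gives
$$
-\langle \sigma(S_t(-y)), f(u,v) \rangle = \langle \sigma(S_t(-y)), f(v,u) \rangle \geq \alpha - \tfrac12\,.
$$
For larger $t$ the respective sets are empty. Integrating, we obtain
$$
\langle \Phi(y), f(u,v) \rangle \geq \big(\alpha - \tfrac12\big)\big(\max_i y_i - \min_i y_i\big) > 0\,,
$$
which contradicts $\Phi(y) = \mathbf{0}$.
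\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\frac12 \chi^C \in K(K_n)$ for every Hamiltonian cycle $C$. So the first assertion of (i) follows from Proposition~\ref{prop:BU}. The classical formulation shows that $n-1$ commodities suffice.

For (ii), the coarse sets define $2^{k+1}-1$ distinct cut constraints. By Proposition~\ref{prop:BU}, at least one of them is not valid for any given outcome of an $\eps$-relaxation. Hence $(2^{k+1}-1)\,\eps \geq 1$. Every outcome of an $\eps$-restriction satisfies all cut constraints, so by Proposition~\ref{prop:BU} it misses $\frac12 \chi^C$ for some $C \in \mathcal{C}$. Hence $\eps\,(k+1)!/2 \geq 1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} does not lower the ordinary extension complexity of $K(G)$ or $\cutdom(G)$, because its guarantees concern an inequality or a point that is fixed before the random choices. It does give deterministic formulations for subfamilies. Taking $\eps := 1/(2N)$ shows that any $N$ prescribed cut constraints are implied by a single relaxation of $K(G)$ of size $O(m \log^2 n \cdot \log(nN))$. Likewise, any $N$ prescribed points of $K(G)$ lie in a single polyhedron inside $K(G)$ of extension complexity $O(m \log^3 n \cdot \log(nN))$. Consequently, a submatrix of the slack matrix can witness a lower bound of $mn^{c}$, for a constant $c > 0$, only if it involves $2^{n^{c-o(1)}}$ cuts and as many points.

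Theorem~\ref{thm:lower} applies to flow formulations only, and does not cover formulations that combine flows with degree equations. Our first open problem is whether every extended formulation of $K(K_n)$ has size $n^{3-o(1)}$. By an inequality of Weltge~\cite{Weltge}, the cut dominant is no harder than the independence polytope of the graphic matroid, up to an additive $O(m)$. Aprile and Fiorini~\cite{AF} asked about a converse. In view of~\cite{PP}, a formulation of size $O(n^{3-c})$ for $K(K_n)$ would rule out such a converse.

Our second open problem is the right power of the logarithm. For $\eps = 1/n$, the number of commodities needed by an $\eps$-relaxation of $K(K_n)$ lies between $\Omega(\log n)$ and $O(\log^3 n)$.

Finally, Theorems~\ref{thm:LC} and~\ref{thm:count} are specific to undirected cuts, and we make no claim about directed cuts, independence polytopes, or circuit dominants of general regular matroids. A natural next case is survivable network design, where each pair of nodes has its own connectivity requirement. We do not know whether its cut relaxation has a randomized formulation of near-linear size.

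\end{document}
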